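# Sharp KKT bounds for non-monotone derivative-free space decomposition on Lipschitz box constrained problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper removes the differentiability assumption from the convergence theorem of García-Palomares, García-Urrea and Rodríguez-Hernández for non-monotone pattern search with space decomposition. The objective is bounded below and Lipschitz near the limit points. The step is reduced only after every set of $q$ variables has been polled, on increasingly fine nets of directions. Suppose that the Clarke subdifferential at a limit of discrete quasi-minimal points has dimension $r$ and lies in a ball of radius $\rho$, and let $m=\min\{n,r+1\}$. The Karush Kuhn Tucker (KKT) residual is then at most $\rho\sqrt{(m-q)_+/q}$ in the Euclidean norm and $\rho\sqrt{(m-q)_+/(qm)}$ in the maximum norm. Both bounds are attained, and both hold for the fault tolerant parallel algorithm.

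For $\lambda$-Lipschitz objectives with a fixed bound on the initial gap, fixed $\delta>0$ and fixed $\epsilon>\lambda/(2\sqrt q)$, the algorithm finds a Goldstein $(\delta,\epsilon)$-KKT point in the maximum norm with $O(n^q)$ evaluations. Suppose also that $q\ge2$, $\epsilon<\lambda/(2\sqrt{q-1})$, the sides of the box exceed $2\delta$ and the gap bound exceeds $\lambda\delta$. Then every poll set that certifies this accuracy has $\Omega(n^q)$ directions, and every deterministic derivative-free method needs $\Omega(n^{q/2})$ evaluations.

**Keywords:** space decomposition; derivative free; non-monotone; non-smooth; box constraints; Helly's theorem

**AMS Subject Classification:** 65K05; 90C56; 90C60

## 1. Introduction

This paper studies pattern search (PS) algorithms for the box-constrained optimization problem (BCOP)

$$\min_{x\in\mathcal F}f(x),\qquad \mathcal F=\{x\in\mathbb R^n:s\le x\le t\},$$

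where $s<t$ and infinite bounds are allowed. The function $f$ is defined on a neighbourhood of $\mathcal F$, but the algorithms only use its values at feasible points.

García-Palomares, García-Urrea and Rodríguez-Hernández [13] introduced non-monotone (NM) algorithms that poll one block of variables at a time. Their main result [13, Theorem 2.8 and Proposition 2.12] gives a subsequence that converges to a KKT point, provided that $f$ is strictly differentiable at the limit points.

Our first objective is to determine what such algorithms guarantee when $f$ is only Lipschitz. We require the blocks to cover every set of $q$ variables, with sufficiently many directions in each block. Theorem 2.3 bounds the KKT residual at the limit points, and Theorem 2.5 shows that its bounds are exact. Our second objective is to count function values. At a fixed accuracy in the maximum norm the count is polynomial in $n$, and no deterministic derivative-free method can reduce its degree by more than half (Corollary 5.3).

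The remaining subsections review earlier work and prove the geometric results that we need. Sections 2 and 3 treat the sequential and the parallel algorithm. Section 4 constructs the directions and bounds the cost, Section 5 gives the lower bounds, and Section 6 discusses limitations.

### 1.1 *Notation*

As in [13], superscripts denote components, $e_k$ is the $k$th canonical vector, $N=\{1,\dots,n\}$, and $\mathcal R^M$ is the space of vectors that vanish outside $M\subseteq N$. The norm $\|\cdot\|$ is Euclidean and $\mathcal B$ is its closed unit ball. Distances in the Euclidean and the maximum norm are denoted by $\operatorname{dist}_2$ and $\operatorname{dist}_\infty$. We write $\alpha_+=\max\{\alpha,0\}$ and $\psi_{\mathcal C}(v)=\sup_{g\in\mathcal C}g^{\rm T}v$. The dimension of a convex set is that of its affine hull.

A vector is *$q$-sparse* if it has at most $q$ non-zero components; throughout, $1\le q\le n$. We say that $v$ *conforms* to $d$ if $v^k\ne0$ implies $v^kd^k>0$.

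### 1.2 *Derivative free*

If $f$ is $\lambda$-Lipschitz near $x$, its Clarke subdifferential $\partial f(x)$ is the non-empty compact convex subset of $\lambda\mathcal B$ with support function

$$f^\circ(x;v)=\limsup_{y\to x,\ \tau\downarrow0}\frac{f(y+\tau v)-f(y)}{\tau}.$$

Strict differentiability at $x$ is equivalent to $f$ being Lipschitz near $x$ with $\partial f(x)$ a singleton [6, Proposition 2.2.4].

The standard route to Clarke stationarity uses directions that become dense in the whole unit sphere [2,11]. Finite-time results use Goldstein's enlargement of $\partial f$ [14]. At a fixed small accuracy in the Euclidean norm, deterministic methods need exponentially many queries in $n$ [8,16], also on boxes [9]. Sections 4 and 5 concern the maximum norm, a criterion that can be weaker by a factor $\sqrt n$.

### 1.3 *Non-monotone*

An NM algorithm accepts a feasible $y$ when $f(y)\le\varphi_i-\sigma(\tau_i)$, where $\varphi_i\ge f(x_i)$ is a reference value and $\tau_i$ is the step. García-Palomares [12] treats non-smooth functions in this framework by means of random directions. For smooth functions, complexity bounds are known for unconstrained NM direct search [7] and for a derivative-free line search on boxes [5].

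### 1.4 *Space decomposition*

A non-smooth function may fail to decrease on every block at a point that is not stationary. The algorithm of Audet *et al.* [3] avoids this difficulty by having one process poll in the full space. Single coordinates suffice when the non-smooth term is separable [19]. If $p$ linear equality constraints are added, blocks of $p+1$ variables suffice [17,20]. Those results, which rest on conformal decompositions, are the closest precedent for the threshold $q\ge r+1$ obtained below. We assume no structure on $f$, and we also obtain the exact error for every block size under the threshold.

Our geometric tools are Helly's theorem and a result of Adiprasito *et al.*

**Proposition 1.1** (Helly) *A finite family of convex subsets of an $r$-dimensional affine space has a common point if every subfamily of at most $r+1$ sets has one.*

**Proposition 1.2** [1, Theorem 5.1] *Let $1\le q<m$, and let $m$ convex sets and a ball of radius $\rho$ be given in a Euclidean space. If any $q$ of the sets have a common point in the ball, then some point is within distance $\rho\sqrt{(m-q)/(q(m-1))}$ of all $m$ sets.*

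We also replace a direction by a random sparse one, in the spirit of Maurey's method [18]. The inclusion probabilities in the next proof are those used for gradient sparsification in [21].

**Lemma 1.3** *Let $q\le m$, and let $d$ be $m$-sparse with $\|d\|_1=1$. There is a random vector $v$ with finitely many values, all $q$-sparse and conforming to $d$, such that*

$$\mathbb Ev=d,\qquad \mathbb E\|v-d\|^2\le\frac1q-\frac1m .$$

*Proof* After changing signs and discarding null components, we may assume that $d$ has $p\le m$ components, all positive. If $p\le q$, take $v=d$. Otherwise choose $\kappa>0$, by continuity, so that the numbers $\pi^k=\min\{1,\kappa d^k\}$ add up to $q$. Since $\pi^k\le\kappa d^k$, we have $\kappa\ge q$.

Let $H=\{k:\pi^k=1\}$ and $j=|H|$. All the $\pi^k$ are positive and $p>q$, so $j<q$. Moreover,

$$\alpha:=\sum_{k\notin H}d^k=\frac{q-j}{\kappa}\le\frac{q-j}{q}.$$

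The vertices of $\{\xi\in[0,1]^p:\sum_k\xi^k=q\}$ are the 0–1 vectors with $q$ ones. Hence $\pi$ is the mean of a random vertex $\xi$. Put $v^k=\xi^kd^k/\pi^k$. This vector is $q$-sparse, conforms to $d$ and has mean $d$. By the Cauchy–Schwarz inequality,

$$\mathbb E\|v-d\|^2=\sum_{k\notin H}\Big(\frac{d^k}{\kappa}-(d^k)^2\Big)\le\alpha^2\Big(\frac1{q-j}-\frac1{p-j}\Big)\le\frac{(q-j)(p-q)}{q^2(p-j)}.$$

As $(q-j)/(p-j)\le q/p$, the last term is at most $1/q-1/p\le1/q-1/m$. ■

### 1.5 *Necessary conditions*

For $x\in\mathcal F$ and $\delta\ge0$ let

$$\mathcal T(x,\delta)=\{v:\ v^k\ge0\text{ if }x^k\le s^k+\delta,\quad v^k\le0\text{ if }x^k\ge t^k-\delta\},$$

and let $\mathcal N(x,\delta)$ be its polar cone. The latter is a product of closed intervals, and its support function is $0$ on $\mathcal T(x,\delta)$ and $+\infty$ elsewhere.

**Definition 1.4** *Let $f$ be Lipschitz near $x\in\mathcal F$. The KKT residuals at $x$ are*

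$$\nu_2(x)=\operatorname{dist}_2\big(0,\partial f(x)+\mathcal N(x,0)\big),\qquad \nu_\infty(x)=\operatorname{dist}_\infty\big(0,\partial f(x)+\mathcal N(x,0)\big).$$

*The point $x$ is a KKT point if they vanish. It is $q$-stationary if $f^\circ(x;v)\ge0$ for all $q$-sparse $v\in\mathcal T(x,0)$.*

The next two lemmas relate these notions. In both, $\mathcal C\subset\mathbb R^n$ is non-empty, compact and convex, and $\mathcal Z=\prod_k\mathcal Z^k$ is a product of non-empty closed intervals. For $\nu\ge0$ define the compact convex sets

$$\mathcal C_k(\nu)=\{g\in\mathcal C:\operatorname{dist}(-g^k,\mathcal Z^k)\le\nu\},\qquad k\in N.$$

Because $\mathcal Z$ is a product, they have a common point if and only if $\operatorname{dist}_\infty(0,\mathcal C+\mathcal Z)\le\nu$.

**Lemma 1.5** *If $\emptyset\ne J\subseteq N$ and $\bigcap_{k\in J}\mathcal C_k(\nu)=\emptyset$, there is $d\in\mathcal R^J$ with $\|d\|_1=1$ and $\psi_{\mathcal C}(d)+\psi_{\mathcal Z}(d)<-\nu$.*

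*Proof* The projection of $\mathcal C+\mathcal Z$ on the coordinates in $J$ is convex. It is closed, being the sum of a compact and a closed set, and it does not meet the cube $[-\nu,\nu]^J$. Separate the two sets strictly by a vector $d$ with $\|d\|_1=1$. The minimum of $d^{\rm T}z$ over the cube is $-\nu$, which gives the claim. ■

**Lemma 1.6** *Let $\mathcal C\subseteq g_0+\rho\mathcal B$ have dimension $r$, and let $m=\min\{n,r+1\}$. If*

$$\psi_{\mathcal C}(v)+\psi_{\mathcal Z}(v)\ge0\quad\text{for all $q$-sparse }v,\tag{1}$$

*then*

$$\operatorname{dist}_\infty(0,\mathcal C+\mathcal Z)\le\rho\sqrt{\frac{(m-q)_+}{qm}},\qquad \operatorname{dist}_2(0,\mathcal C+\mathcal Z)\le\rho\sqrt{\frac{(m-q)_+}{q}}.$$

*Proof* Replacing $q$ by $\min\{q,m\}$, we may assume that $q\le m$.

*Maximum norm.* Let $\nu=\rho\sqrt{1/q-1/m}$, and suppose that the sets $\mathcal C_k(\nu)$ have no common point. By Helly's theorem in the affine hull of $\mathcal C$, some subfamily of at most $m$ sets has none. Lemma 1.5 gives an $m$-sparse $d$ with $\|d\|_1=1$ and $\psi_{\mathcal C}(d)+\psi_{\mathcal Z}(d)<-\nu$. Let $v$ be given by Lemma 1.3. We have

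$$\psi_{\mathcal Z}(v)=\sum_{d^k>0}v^k\sup\mathcal Z^k+\sum_{d^k<0}v^k\inf\mathcal Z^k ,$$

and these endpoints are finite because $\psi_{\mathcal Z}(d)<\infty$. Therefore $\mathbb E\psi_{\mathcal Z}(v)=\psi_{\mathcal Z}(d)$. Also,

$$\psi_{\mathcal C}(v)\le\psi_{\mathcal C}(d)+g_0^{\rm T}(v-d)+\rho\|v-d\|.$$

Taking expectations,

$$\mathbb E[\psi_{\mathcal C}(v)+\psi_{\mathcal Z}(v)]<-\nu+\rho\,(\mathbb E\|v-d\|^2)^{1/2}\le0,$$

which contradicts (1).

*Euclidean norm.* If $m=q$ or $m=n$, the second bound follows from the first. So let $q<m=r+1<n$, and put $\eta=\rho\sqrt{(m-q)/(qr)}$.

By (1) and Lemma 1.5 with $\nu=0$, any $q$ of the sets $\mathcal C_k(0)$ have a common point, which lies in $g_0+\rho\mathcal B$. Given any $m$ of these sets, Proposition 1.2 provides a point within distance $\eta$ of each. Projecting that point on $\mathcal C$ does not increase its distance to subsets of $\mathcal C$. Thus any $m$ of the convex sets

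$$\{g\in\mathcal C:\operatorname{dist}_2(g,\mathcal C_k(0))\le\eta\},\qquad k\in N,$$

intersect, and Helly's theorem gives a point $g$ in all of them.

Choose $g_k\in\mathcal C_k(0)$ with $\|g-g_k\|\le\eta$. Let $P$ be the orthogonal projector on the $r$-dimensional subspace parallel to $\mathcal C$. Since $P(g-g_k)=g-g_k$,

$$\operatorname{dist}(-g^k,\mathcal Z^k)\le|e_k^{\rm T}(g-g_k)|\le\eta\|Pe_k\|.$$

Finally, $\sum_k\|Pe_k\|^2=\operatorname{trace}P=r$, so $\operatorname{dist}_2(0,\mathcal C+\mathcal Z)\le\eta\sqrt r$, as required. ■

### 1.6 *Assumptions for BCOP*

**Definition 1.7** *A finite set $\mathcal D\subset\mathcal B$ is a $(q,\vartheta)$-pattern if, for every $q$-sparse $v$ with $\|v\|_1=1$, some $d\in\mathcal D$ conforms to $v$ and satisfies $\|d-v\|\le\vartheta$.*

For instance, $\{\pm e_k:k\in N\}$ is a $(1,0)$-pattern. Section 4.1 constructs arbitrarily fine patterns from blocks of $q$ variables. An iteration is called a *success* if it finds an acceptable point, and a *failure* otherwise. We use the following assumptions.

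- **A1** The iterates are bounded.
- **A2** $f$ is bounded below on $\mathcal F$ and Lipschitz near each limit point of $\{x_i\}$.
- **A3** $\sigma:(0,\infty)\to(0,\infty)$ is increasing, and $\sigma(\tau)/\tau\to0$ as $\tau\downarrow0$.
- **A4** $f(x_i)\le\varphi_i$ and $\varphi_{i+1}\le\varphi_i$ for all $i$. If there are infinitely many successes, infinitely many of them satisfy $\varphi_{i+1}\le\varphi_i-\sigma'(\tau_i)$, for a fixed $\sigma'$ as in A3.
- **A5** The poll set $\mathcal D_i$ is a $(q,\vartheta_i)$-pattern, and $\vartheta_i\to0$.

A1, A3 and A4 come from [13], where the monotonicity of $\varphi_i$ is used implicitly. A2 replaces strict differentiability, and A5 replaces the positive spanning condition. Some statements need a quantitative form of A4.

- **A4′** A4 holds, and every success satisfies $\varphi_{i+1}\le\varphi_i-(1-\beta)\sigma(\tau_i)$, for a fixed $\beta\in[0,1)$.

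The update $\varphi_{i+1}=(1-\beta)f(x_{i+1})+\beta\varphi_i$ satisfies A4′ [13, proof of Proposition 4.1].

## 2. Sequential algorithms

Fix $\gamma>1$, $\mu\in(0,1)$ and $\omega\ge1$. Starting from $x_0\in\mathcal F$, $\tau_0>0$ and $\varphi_0\ge f(x_0)$, the algorithm repeats the iteration in Figure 1.

> 1. Choose blocks $M_{ij}\subseteq N$ and finite sets $\mathcal D_{ij}\subset\mathcal R^{M_{ij}}\cap\mathcal B$, $j=1,\dots,p_i$. Let $\mathcal D_i=\bigcup_j\mathcal D_{ij}$.
> 2. Examine the blocks in any order, looking for $d\in\mathcal D_i$ with $y=x_i+\tau_id\in\mathcal F$ and $f(y)\le\varphi_i-\sigma(\tau_i)$.
> 3. IF such a $y$ is found, choose $x_{i+1}\in\mathcal F$ with $f(x_{i+1})\le\varphi_i-\sigma(\tau_i)$ and $\|x_{i+1}-y\|\le\gamma\tau_i$. Choose $\varphi_{i+1}$ and set $\tau_{i+1}=\omega\tau_i$.
> 4. ELSE set $x_{i+1}=x_i$, $\varphi_{i+1}=\varphi_i$ and $\tau_{i+1}=\mu\tau_i$.

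Figure 1. One iteration with dynamic space decomposition.

For $\omega=1$ this is the scheme of [13, Figure 2], with the consecutive block polls at one point merged into one iteration and with the directions governed by A5. At a failure we call $x_i$ a *discrete quasi-minimal point* (DQP). Since $\varphi_i\ge f(x_i)$, a DQP satisfies

$$d\in\mathcal D_i,\quad x_i+\tau_id\in\mathcal F\quad\Longrightarrow\quad f(x_i+\tau_id)>f(x_i)-\sigma(\tau_i).\tag{2}$$

The first two results follow standard arguments [2,13].

**Proposition 2.1** *Assume* A2–A4, *and also* A4′ *if $\omega>1$. Then $\tau_i\to0$ and there are infinitely many failures.*

*Proof* Let $\omega=1$. With finitely many failures, $\tau_i$ would eventually be constant, and A4 would give $f(x_i)\le\varphi_i\to-\infty$, contrary to A2. So there are infinitely many failures, and $\tau_i\to0$.

Let $\omega>1$. By A2 and A4′, the sum of $\sigma(\tau_i)$ over the successes is finite. Given $\eta>0$, every sufficiently late iteration with $\tau_i\ge\eta$ is therefore a failure. It follows that $\limsup\tau_i\le\omega\eta$. Hence $\tau_i\to0$, which requires infinitely many failures. ■

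**Lemma 2.2** *Under* A5 *and the assumptions of Proposition 2.1, every limit point of the DQPs is $q$-stationary.*

*Proof* Let $x_i\to x_*$ along a subsequence of failures, and let $v\in\mathcal T(x_*,0)$ be $q$-sparse with $\|v\|_1=1$. Choose $d_i\in\mathcal D_i$ conforming to $v$ with $\|d_i-v\|\le\vartheta_i$.

If $d_i^k<0$, then $v^k<0$ and so $x_*^k>s^k$. Likewise, $d_i^k>0$ implies $x_*^k<t^k$. Thus $x_i+\tau_id_i\in\mathcal F$ for all large $i$ in the subsequence. With $\lambda$ a Lipschitz constant near $x_*$, (2) gives

$$\frac{f(x_i+\tau_iv)-f(x_i)}{\tau_i}\ge-\frac{\sigma(\tau_i)}{\tau_i}-\lambda\vartheta_i .$$

The right-hand side tends to zero, so $f^\circ(x_*;v)\ge0$. ■

**Theorem 2.3** (Convergence theorem) *Assume* A1–A5, *and also* A4′ *if $\omega>1$. The DQPs have a limit point. Let $x_*$ be any such point, and write*

$$\partial f(x_*)=\mathcal C+\mathcal W,$$

*where $\mathcal C$ is compact and convex and $\mathcal W$ is a product of compact intervals; $\mathcal W=\{0\}$ is always allowed. If $\mathcal C$ has dimension $r$ and lies in a ball of radius $\rho$, then, with $m=\min\{n,r+1\}$,*

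$$\nu_2(x_*)\le\rho\sqrt{\frac{(m-q)_+}{q}},\qquad \nu_\infty(x_*)\le\rho\sqrt{\frac{(m-q)_+}{qm}}.\tag{3}$$

*In particular, $x_*$ is a KKT point if $q\ge m$. When $\omega>1$, the same conclusions hold at every limit point of the whole sequence $\{x_i\}$.*

*Proof* A limit point exists by A1 and Proposition 2.1. Let $\mathcal Z=\mathcal W+\mathcal N(x_*,0)$, which is a product of closed intervals. The sum $\psi_{\mathcal C}(v)+\psi_{\mathcal Z}(v)$ equals $f^\circ(x_*;v)$ on $\mathcal T(x_*,0)$ and $+\infty$ elsewhere. Lemma 2.2 thus gives (1), and Lemma 1.6 gives (3).

For the last claim we use the step expansion argument of [10, Lemma 2.5]. Let $j=j(i)$ be the first failure with $j\ge i$. Iterations $i,\dots,j-1$ are successes, so

$$\|x_j-x_i\|\le(1+\gamma)\sum_{k=i}^{j-1}\tau_k\le\frac{(1+\gamma)\tau_j}{\omega-1}\longrightarrow0 .$$

Every limit point of $\{x_i\}$ is therefore a limit point of the DQPs. ■

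The algorithm does not need to know $\mathcal C$, $r$ or $\rho$.

**Corollary 2.4** *In Theorem 2.3, $x_*$ is a KKT point in each of the following cases.*

1. *$f$ is strictly differentiable at $x_*$, and $q\ge1$.*
2. *$f(x)=\max_{1\le j\le p}f_j(x)+\sum_k\phi_k(x^k)$, with $f_j\in C^1$ and $\phi_k:\mathbb R\to\mathbb R$ convex, and $q\ge p$.*
3. *$f=\phi(f_1,\dots,f_p)$, with $f_j\in C^1$ and $\phi$ locally Lipschitz, and $q\ge p+1$.*
4. *$q=n$.*

*Proof* In case 1, $r=0$. For cases 2 and 3 we use the calculus in [6, Section 2.3]. In case 2, take $\mathcal W=\prod_k\partial\phi_k(x_*^k)$ and let $\mathcal C$ be the convex hull of the active gradients, so that $r\le p-1$. In case 3, $\partial f(x_*)$ lies in the span of the $p$ gradients, so $r\le p$. In case 4, $m\le n=q$. ■

Case 1 is the conclusion of [13]. We next show that (3) cannot be improved for any $q<m$.

**Theorem 2.5** *Let $1\le q<m\le n$ and $\rho>0$. Let $x_0$ be interior to $\mathcal F$, and let $S\subseteq N$ have $m$ elements. There is a convex piecewise linear $f$, bounded below, with the following properties.*

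1. *$\partial f(x_0)$ has dimension $m-1$ and lies in a ball of radius $\rho$, and both bounds in (3) are equalities at $x_0$.*
2. *If $\varphi_0=f(x_0)$ and no block contains more than $q$ elements of $S$, then $x_i=x_0$ for all $i$, whatever directions are polled in the blocks.*

*Proof* Put $\alpha=\rho\sqrt{m/(q(m-q))}$ and

$$\mathcal C=\operatorname{conv}\Big\{\alpha\sum_{k\in A}e_k:\ A\subset S,\ |A|=m-q\Big\},\qquad f(x)=\max\{-1,\psi_{\mathcal C}(x-x_0)\}.$$

Then

$$\partial f(x_0)=\mathcal C=\Big\{g\in\mathcal R^S:\ 0\le g^k\le\alpha,\ \sum_kg^k=\alpha(m-q)\Big\},$$

which has dimension $m-1$. Let $g_0\in\mathcal C$ have all its components in $S$ equal to $\alpha(m-q)/m$. Each vertex of $\mathcal C$ is at distance $\alpha\sqrt{q(m-q)/m}=\rho$ from $g_0$. The sum of the components is constant on $\mathcal C$, so $g_0$ minimizes both norms on $\mathcal C$. As $\mathcal N(x_0,0)=\{0\}$,

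$$\nu_2(x_0)=\frac{\alpha(m-q)}{\sqrt m}=\rho\sqrt{\frac{m-q}{q}},\qquad \nu_\infty(x_0)=\frac{\nu_2(x_0)}{\sqrt m}.$$

A direction $d$ from any block vanishes on some $A\subset S$ with $|A|=m-q$. Hence $\psi_{\mathcal C}(d)\ge0$ and $f(x_0+\tau d)\ge f(x_0)$ for all $\tau>0$. Every iteration fails. ■

*Remark 2.6* Take $q=m-1$. The theorem shows that, to guarantee a KKT point whenever the subdifferential has dimension $r$, with $1\le r<n$, every set of $r+1$ variables must lie in some block. This is so however large the blocks are. A reference value $\varphi_0>f(x_0)$ does not improve the guarantee, because $x_{i+1}=x_0$ remains an admissible choice at every success in this example.

## 3. Parallel algorithms

We use the communication scheme of [13, Section 3]. Each processor runs Figure 1 with its own iterates, steps, reference values and patterns. After a failure at iteration $i$, it may send its DQP and the function value to the others. It may also adopt a received point $z\in\mathcal F$ with $f(z)<\varphi_i-\sigma(\tau_{i+1})$. In that case it sets $x_{i+1}=z$ and chooses $\varphi_{i+1}\in[f(z),\varphi_i]$. Processors may stop, and messages may be delayed or lost, but not altered.

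**Proposition 3.1** *The conclusions of Theorem 2.3 hold for every processor that performs infinitely many iterations and whose own sequence satisfies the assumptions of that theorem.*

*Proof* Adopting a point preserves feasibility, the inequalities $f(x_{i+1})\le\varphi_{i+1}\le\varphi_i$ and the rule for the steps. Thus the proofs of Proposition 2.1 and Lemma 2.2 apply unchanged, and (3) follows. No point is adopted between the start of iteration $i$ and the start of the first failure $j(i)\ge i$. The estimate of $\|x_{j(i)}-x_i\|$ therefore also remains valid. ■

In particular, a single surviving processor is enough.

## 4. Implementation issues

### 4.1 *Construction of $\mathcal D$*

For an integer $\ell\ge1$ let

$$\mathcal G(q,\ell)=\{d:\ d\text{ is $q$-sparse},\ \|d\|_1=1,\ \ell d\in\mathbb Z^n\}.$$

Each of these directions belongs to a block of $q$ variables.

**Proposition 4.1** *$\mathcal G(q,\ell)$ is a $(q,\sqrt q/\ell)$-pattern, and*

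$$|\mathcal G(q,\ell)|\le2^q\binom nq\binom{\ell+q-1}{q-1}.\tag{4}$$

*Proof* Let $v$ be $q$-sparse with $\|v\|_1=1$. Round the non-integers among the numbers $\ell|v^k|$ up or down so that the total remains $\ell$. Restore the signs and divide by $\ell$. The result lies in $\mathcal G(q,\ell)$ and conforms to $v$. It differs from $v$ in at most $q$ components, by less than $1/\ell$ in each. To obtain (4), count the choices of a block, of $q$ signs, and of $q$ non-negative integers with sum $\ell$. ■

Thus A5 holds if $\mathcal D_i\supseteq\mathcal G(q,\ell_i)$ with $\ell_i\to\infty$. For a prescribed accuracy, a fixed $\ell$ will suffice.

### 4.2 *Stopping criteria*

From now on $f$ is $\lambda$-Lipschitz on $\mathbb R^n$ in the Euclidean norm. For $\delta>0$ let

$$\partial_\delta f(x)=\operatorname{conv}\bigcup\{\partial f(y):y\in\mathcal F,\ \|y-x\|\le\delta\}.$$

This subset of $\lambda\mathcal B$ is compact, because $\partial f$ has a closed graph. We call $x\in\mathcal F$ a *$(\delta,\epsilon)$-KKT point* if

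$$\operatorname{dist}_\infty\big(0,\partial_\delta f(x)+\mathcal N(x,\delta)\big)\le\epsilon .$$

**Lemma 4.2** *If $x$ is a DQP for a $(q,\vartheta)$-pattern and a step $\tau\le\delta$, then $x$ is a $(\delta,\nu)$-KKT point with*

$$\nu=\frac{\lambda}{2\sqrt q}+\lambda\vartheta+\frac{\sigma(\tau)}{\tau}.$$

*Proof* Suppose not, and let $\mathcal C=\partial_\delta f(x)$. Lemma 1.5, with $J=N$ and $\mathcal Z=\mathcal N(x,\delta)$, gives $u\in\mathcal T(x,\delta)$ with $\|u\|_1=1$ and $\psi_{\mathcal C}(u)<-\nu$.

We truncate $u$ as in Stechkin's classical estimate. Let $w$ retain $q$ components of $u$ of largest modulus, and let $\alpha=\|w\|_1\in(0,1]$. The moduli of the discarded components are at most $\alpha/q$ and add up to $1-\alpha$. Hence

$$\|u-w\|^2\le\frac{\alpha(1-\alpha)}{q}\le\frac1{4q}.$$

As $\psi_{\mathcal C}$ is $\lambda$-Lipschitz, $\psi_{\mathcal C}(w)<-\lambda\vartheta-\sigma(\tau)/\tau$. By homogeneity the same inequality holds for $w/\alpha$. The pattern therefore contains a direction $d$ that conforms to $u$ and has $\psi_{\mathcal C}(d)<-\sigma(\tau)/\tau$.

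Since $d\in\mathcal T(x,\delta)\cap\mathcal B$ and $\tau\le\delta$, the segment from $x$ to $x+\tau d$ lies in $\mathcal F\cap(x+\delta\mathcal B)$. Lebourg's mean value theorem [6, Theorem 2.3.7] provides a subgradient $g$ at a point of this segment such that

$$f(x+\tau d)-f(x)=\tau g^{\rm T}d\le\tau\psi_{\mathcal C}(d)<-\sigma(\tau).$$

This contradicts (2). ■

### 4.3 *Number of function evaluations*

**Theorem 4.3** *Let $f$ be $\lambda$-Lipschitz with $\varphi_0-\inf_{\mathcal F}f\le\Delta$, and assume* A3 *and* A4′. *Run Figure 1 with $\omega=1$, with $\mathcal D_i=\mathcal G(q,\ell)$ polled without repetitions, and with $x_{i+1}=y$ at successes. Suppose that*

$$\chi:=\epsilon-\frac{\lambda}{2\sqrt q}-\frac{\lambda\sqrt q}{\ell}>0,$$

*and choose $0<\bar\tau\le\min\{\delta,\tau_0\}$ so that $\sigma(\tau)\le\chi\tau$ for $\tau\le\bar\tau$. Then the first DQP with $\tau_i\le\bar\tau$ is a $(\delta,\epsilon)$-KKT point. It is identified after at most*

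$$1+|\mathcal G(q,\ell)|\left(\frac{\Delta}{(1-\beta)\sigma(\mu\bar\tau)}+\left\lceil\frac{\log(\tau_0/\bar\tau)}{\log(1/\mu)}\right\rceil+1\right)\tag{5}$$

*function evaluations.*

*Proof* The accuracy follows from Proposition 4.1 and Lemma 4.2. Until that DQP is identified, all steps are at least $\mu\bar\tau$. Each success then lowers $\varphi_i$ by at least $(1-\beta)\sigma(\mu\bar\tau)$, so the first term in parentheses bounds the number of successes. The other two terms bound the number of failures. An iteration costs at most $|\mathcal G(q,\ell)|$ evaluations. ■

Whenever $\epsilon>\lambda/(2\sqrt q)$, we can choose $\ell$ independently of $n$. With the other data fixed, (5) is then $O(n^q)$. Enumeration of sparse vectors was used in a similar way by Barman [4] for bilinear problems.

## 5. Lower bounds

We now ask whether directions in the full space, or an entirely different method, could be cheaper. In this section $q\ge2$, $p=q-1$, $n\ge2p$ and

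$$0<\epsilon<\frac{\lambda}{2\sqrt p},\qquad \Delta>\lambda\delta,\qquad t^k-s^k>2\delta\quad(k\in N).$$

Put

$$\kappa=1-\frac{2\epsilon\sqrt p}{\lambda},\qquad b=\Big\lfloor\frac n{2p}\Big\rfloor,\qquad \Lambda=\Big(\frac{\kappa^2b}{25}\Big)^q .$$

Given $x_0\in\mathcal F$, we call $f$ *admissible* if it is $\lambda$-Lipschitz and $f(x_0)-\inf_{\mathcal F}f\le\Delta$.

**Lemma 5.1** *Let $x\in\mathcal F$, and let $\mathcal V\subset\mathbb R^n$ have at most $\Lambda$ elements. There is a non-empty compact convex $\mathcal C\subseteq\lambda\mathcal B$ such that $\psi_{\mathcal C}\ge0$ on $\mathcal V$ and $\operatorname{dist}_\infty(0,\mathcal C+\mathcal N(x,\delta))>\epsilon$.*

*Proof* Since $t^k-s^k>2\delta$, we can pick $u_k\in\{e_k,-e_k\}\cap\mathcal T(x,\delta)$ for each $k$. Let $\zeta=\kappa\lambda/3$ and $\alpha=(\lambda-\zeta)/\sqrt p$. For $S\subseteq N$ with $|S|=2p$ define

$$\mathcal C_S=\operatorname{conv}\Big\{-\alpha\sum_{k\in A}u_k:\ A\subset S,\ |A|=p\Big\}+\zeta\mathcal B\ \subseteq\ \lambda\mathcal B .$$

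The vector $w=\frac1{2p}\sum_{k\in S}u_k$ lies in $\mathcal T(x,\delta)$ and has $\|w\|_1=1$. Furthermore,

$$\psi_{\mathcal C_S}(w)=-\frac\alpha2+\frac{\zeta}{\sqrt{2p}}=-\frac{\lambda-(1+\sqrt2)\zeta}{2\sqrt p}<-\frac{\lambda-3\zeta}{2\sqrt p}=-\epsilon .$$

Any $z\in\mathcal C_S+\mathcal N(x,\delta)$ satisfies $\|z\|_\infty\ge-z^{\rm T}w\ge-\psi_{\mathcal C_S}(w)$. So the distance condition holds for every $S$.

It remains to choose $S$. For $v\ne0$, call $k$ *heavy* if $|v^k|>\zeta\|v\|/(\alpha p)$. The number $j$ of heavy indices is at most $(\alpha p/\zeta)^2\le9p/\kappa^2$. If $S$ contains at most $p$ of them, it contains a set $A$ of $p$ indices that are not heavy, and

$$\psi_{\mathcal C_S}(v)\ge-\alpha\sum_{k\in A}|v^k|+\zeta\|v\|\ge0 .$$

Take $2p$ disjoint groups of $b$ indices, and form $S$ by drawing one index from each group, uniformly and independently. A given set of $q$ indices lies in $S$ with probability at most $b^{-q}$. Hence

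$$\Pr\big[\psi_{\mathcal C_S}(v)<0\big]\le\binom jq b^{-q}\le\Big(\frac{\mathrm e\,j}{qb}\Big)^q\le\Big(\frac{9\mathrm e}{\kappa^2b}\Big)^q<\frac1\Lambda .$$

By the union bound, some $S$ serves all $v\in\mathcal V$. ■

Part 2 of the next theorem uses a resisting oracle, a classical device applied to Goldstein stationarity in [15]. The function is built by an extension formula of McShane type.

**Theorem 5.2** *Under the assumptions of this section, the following hold for every $x_0\in\mathcal F$.*

1. *For any set $\mathcal D\subset\mathbb R^n$ of at most $\Lambda$ directions, sparse or not, there is a convex admissible $f$ such that $f(x_0+\tau d)\ge f(x_0)$ for all $d\in\mathcal D$ and $\tau>0$, although $x_0$ is not a $(\delta,\epsilon)$-KKT point.*
2. *For any deterministic method that returns a feasible point using only function values, at most $\sqrt\Lambda-2$ of them, there is an admissible $f$ on which the output is not a $(\delta,\epsilon)$-KKT point.*

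*Proof* For part 1, let $x=x_0$, $\mathcal Y=\{x_0\}$ and $\mathcal V=\mathcal D$. For part 2, run the method on the zero function and let $x$ be its output. Let $\mathcal Y$ consist of $x_0$, $x$ and the sampled points, and let $\mathcal V=\{y-z:y,z\in\mathcal Y\}$. In both cases $|\mathcal V|\le\Lambda$. With $\mathcal C$ from Lemma 5.1, define

$$\tilde f(y)=\min_{z\in\mathcal Y}\psi_{\mathcal C}(y-z),\qquad f=\max\{\tilde f,-\Delta\}.$$

The function $f$ is $\lambda$-Lipschitz and vanishes on $\mathcal Y$, so it is admissible. In part 1 it is convex and non-negative on the rays $x_0+\tau d$. In part 2 the method receives only zeros from $f$, and again returns $x$.

Since $\tilde f(x)=0$ and $\lambda\delta<\Delta$, we have $f=\tilde f$ on a neighbourhood of $x+\delta\mathcal B$. Subadditivity of $\psi_{\mathcal C}$ gives $\tilde f(y+v)-\tilde f(y)\le\psi_{\mathcal C}(v)$ for all $y$ and $v$. Thus $f^\circ(y;\cdot)\le\psi_{\mathcal C}$ for $y\in x+\delta\mathcal B$, and so $\partial_\delta f(x)\subseteq\mathcal C$. By Lemma 5.1, $x$ is not a $(\delta,\epsilon)$-KKT point. ■

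Let $\Gamma$ be the least number of function values with which some deterministic method finds a $(\delta,\epsilon)$-KKT point of every admissible function.

**Corollary 5.3** *Let all sides of the box exceed $2\delta$.*

1. *Fix $\lambda$, $\delta$, $\Delta>\lambda\delta$, $q\ge2$ and $\lambda/(2\sqrt q)<\epsilon<\lambda/(2\sqrt{q-1})$, and let $n\to\infty$. Consider poll sets for which, on every admissible function, all DQPs with sufficiently small steps are $(\delta,\epsilon)$-KKT points. The smallest such set has $\Theta(n^q)$ directions, and blocks of $q$ variables attain this order. Moreover, $\Gamma=\Omega(n^{q/2})$ and $\Gamma=O(n^q)$.*
2. *Let $\Delta=2\lambda\delta$ and $\epsilon\le\lambda/4$, and let $\eta=n\epsilon^2/\lambda^2$ exceed a sufficiently large absolute constant. Then, with absolute implied constants,*
$$\log\Gamma=\Theta\Big(\frac{\lambda^2}{\epsilon^2}\log\eta\Big).$$

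*Proof* Part 1 combines Proposition 4.1, Lemma 4.2 and Theorems 4.3 and 5.2.

For the upper bound in part 2, apply Theorem 4.3 with $q=\ell=\lceil9\lambda^2/\epsilon^2\rceil\le n$, so that $\chi\ge\epsilon/2$. Take $\varphi_0=f(x_0)$, $\beta=0$, $\mu=1/2$, $\tau_0=\bar\tau=\delta$ and $\sigma(\tau)=\epsilon\tau^2/(2\delta)$. There are at most $16\lambda/\epsilon+1$ iterations. By (4), each costs at most $(8\mathrm en/q)^q\le(3\eta)^{10\lambda^2/\epsilon^2}$ evaluations.

For the lower bound, apply Theorem 5.2 with $p=\lfloor\lambda^2/(16\epsilon^2)\rfloor\ge1$ and $q=p+1$. Then $\kappa\ge1/2$ and $b\ge4\eta$. Hence $\Lambda\ge(\eta/25)^{\lambda^2/(16\epsilon^2)}$, and $\Gamma>\sqrt\Lambda-2$. ■

## 6. Final remarks

Strict differentiability in the theorem of [13] is the case $r=0$ of a general relation between the block size and the dimension of the subdifferential. Blocks that cover all sets of $\min\{n,r+1\}$ variables give KKT points. For smaller blocks, (3) is the exact worst-case residual. The NM acceptance rule, the dynamic choice of blocks and the fault tolerance are all retained.

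These gains require a richer poll. With blocks of $q$ variables, a failure examines $\binom nq$ blocks, so the method is practical only for small $q$; we report no numerical tests. For $q=1$, A5 requires coordinate directions, whereas [13] also admits other positive spanning sets for strictly differentiable functions. The polynomial bounds concern a fixed accuracy in the maximum norm. Under the conditions of Corollary 5.3(1), the order $n^q$ is optimal for poll sets, but the best exponent for arbitrary deterministic methods is only located between $q/2$ and $q$. Its exact value is left open.
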